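# Repeated Information Leakage Games: Privacy Loss Is Linear or at Most 2 ln(k−1), and No Algorithm Can Tell Which

Claude

*Autonomous unpublished manuscript*

## Abstract

In an information leakage game, an attacker and a defender jointly select the channel through which a secret is observed, and the defender's selection stays hidden. Alvim, Chatzikokolakis, Kawamoto and Palamidessi solved one round of such games and left the repeated game open. We characterize its long-run value and exhibit an equilibrium, both for quantitative information flow (QIF) and for differential privacy (DP).

For DP-games with $k$ secrets we prove a dichotomy: the optimal privacy loss either grows linearly with the number of rounds or never exceeds $2\ln(k-1)$. Our main theorem determines all the limits that occur. For rational channels, they are exactly $\infty$ and the lower semicomputable numbers in $[0,2\ln(k-1)]$. Already with three secrets, the optimal privacy level can be an uncomputable number, and no algorithm separates games that can be kept $\varepsilon$-private forever from games with linear loss. For QIF-games, we give an explicit solution for two secrets and prove undecidability for three.

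## 1 Introduction

A system that protects a secret is seldom run only once. A password is checked at every login, and a device reports the same attribute every day. What matters is how much an attacker learns from all the runs together.

*Information leakage games* [1] model a single run. The attacker chooses an action $a$, the defender chooses an action $d$, and the secret passes through a channel $C_{da}$. The attacker does not see $d$, so randomizing it can destroy information. An optimal defense can be computed by convex optimization when the utility is a QIF vulnerability, and by a sequence of linear programs when it is the level of differential privacy. The first problem left open in [1] is to extend this theory to repeated observations, with both players free to change the channel at each run.

Repetition gives the defender a new resource, because he can correlate his hidden choices. For instance, let the secret $x$ and the action $d$ be bits, and let the system output $1$ with probability $(1+x+7d)/10$. If the defender uses the same mixed strategy independently in every round, the frequency of ones reveals $x$. If he draws $d$ once and keeps it, the frequency tends to $0.1$, $0.2$, $0.8$ or $0.9$, which again reveals $x$.

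Suppose instead that he draws $z$ uniformly from $\{0,\dots,7\}$ once, and then plays $d=1$ with probability $z/7$ in each round. The attacker now learns only $x+z$. However long he watches, he guesses a uniform secret with probability at most $9/16$.

In this paper we determine how much protection such correlations can provide, and whether the best protection can be computed.

### 1.1 Contributions

- We characterize the long-run value of every repeated QIF-game and DP-game. It is optimal for the defender to draw a mixed strategy once and keep it, and for the attacker to play uniformly at random (Theorem 3).
- We solve QIF-games with two secrets for every vulnerability measure (Theorem 5). With three secrets, comparing the value with a threshold is undecidable, for both Bayes and Shannon leakage (Theorem 7).
- We prove that the optimal loss in a DP-game with $k$ secrets is either linear in the horizon or at most $2\ln(k-1)$ at every horizon (Theorem 9).
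- As our main result, we determine for every $k$ the exact set of long-run values of rational DP-games (Theorem 12). For $k\ge3$ the value cannot be approximated by any algorithm (Corollary 13).

| | Two secrets | Three or more secrets |
|---|---|---|
| QIF-games | Equivalent to adding hidden noise with $m$ consecutive values, for a computable $m$. | Threshold problems are undecidable. |
| DP-games | The value is $0$ or $\infty$, and a linear program decides which. | The value is $\infty$ or any lower semicomputable number in $[0,2\ln(k-1)]$. |

*Table 1. Leakage games in the long run.*

### 1.2 Related work

One-round leakage games, simultaneous and sequential, are studied in [1, 2]. Boreale, Pampaloni and Paolini [8] determine the limiting leakage of a fixed channel under repeated observation. Boreale and Pampaloni [7] add an adaptive attacker, but no defender.

Composition theorems for DP [14, 17] concern mechanisms that use fresh randomness. RAPPOR [12] and the telemetry protocols of Ding et al. [10] obtain a bound for all horizons by memoizing a randomized value. Our defender's strategies generalize this idea. Theorems 3 and 9 say when any bound for all horizons is possible with a given set of channels, and what the best bound is.

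Fang et al. [13] study the discrimination of two channels against a jammer who may be unaware of the true hypothesis. They determine Stein exponents, whereas we study the uncertainty that remains in the limit.

The closest undecidability result is due to Chistikov, Kiefer, Murawski and Purser [9]. They show that one can neither decide whether the privacy level of a given labelled Markov chain is finite, nor approximate it. Related results hold for programs [4] and for Markov decision processes [5]. In those works the state of the given system carries out a computation. Our channels have no state, and the difficulty comes entirely from optimizing the defense.

Several of our tools have precedents. Theorem 12 is in the style of Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts [15]. Lemma 6 is a variant of the classical encoding of polynomials by matrix products [19], and Dube [11] proves related undecidability results for affine iterated function systems. The tree weights in Theorem 9 follow Patterson's construction [18]. The iteration of a power function in Theorem 5 resembles the canonical noise distributions of Awan and Vadhan [3].

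### 1.3 Plan of the paper

Section 2 fixes notation. Section 3 defines repeated games and gives their equilibria. Sections 4 and 5 treat QIF-games and DP-games, respectively, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We write $\mathbb D\mathcal I$ for the set of distributions on a finite set $\mathcal I$. The set of secrets is $\mathcal X$, and $k=|\mathcal X|\ge2$.

### 2.1 Quantitative information flow and differential privacy

A *channel* is a family $\nu=(\nu_x)_{x\in\mathcal X}$ of Borel probability measures on a compact metric space. When the space is finite, it is a stochastic matrix.

A *vulnerability* is a continuous convex function $\mathbb V:\mathbb D\mathcal X\to\mathbb R$. Given a prior $\pi$, the *posterior vulnerability* $\mathbb V[\pi,\nu]$ is the expected value of $\mathbb V$ at the posterior. The *leakage* is $\mathbb V[\pi,\nu]-\mathbb V[\pi]$. Bayes leakage corresponds to $\mathbb V[\pi]=\max_x\pi(x)$, and Shannon leakage to the negative of the entropy.

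Given a symmetric adjacency relation $\sim$ on $\mathcal X$, the *privacy level* $\mathbb V^{\rm DP}[\nu]$ is the least $\varepsilon\ge0$ such that $\nu_x\le e^\varepsilon\nu_{x'}$ whenever $x\sim x'$. It is $\infty$ if there is no such $\varepsilon$. In *local* DP, any two distinct secrets are adjacent.

We write $\mathbb U[\nu]$ for either $\mathbb V[\pi,\nu]$ or $\mathbb V^{\rm DP}[\nu]$, and use two standard properties.

- **(P1)** Post-processing the output by a kernel that does not depend on $x$ does not increase $\mathbb U$.
- **(P2)** $\mathbb U$ is lower semicontinuous under weak convergence of the measures $\nu_x$.

For DP, (P2) holds because the defining inequalities can be tested on nonnegative continuous functions. For QIF, write $\mathbb V$ as a supremum of countably many linear functions $g_j$. Then $\mathbb V[\pi,\nu]$ is the supremum of the continuous functionals $\sum_{j,x}\pi(x)g_j(x)\int f_j\,d\nu_x$ over finite continuous partitions of unity $(f_j)$.

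### 2.2 Leakage games

A *game* [1] consists of finite action sets $\mathcal D$ and $\mathcal A$, and of channels $C_{da}$ from $\mathcal X$ to a common finite set $\mathcal Y$. The attacker maximizes $\mathbb U$ and the defender minimizes it. In a *QIF-game*, $\mathbb U$ is a posterior vulnerability. In a *DP-game*, $\mathbb U$ is the privacy level, and each $C_{da}$ has finite level.

A game is *rational* if all its matrix entries are rational. Its attacker is *passive* if $|\mathcal A|=1$.

### 2.3 Computability

A real number is *lower semicomputable* if it is the supremum of a recursively enumerable (r.e.) set of rationals. This property is preserved by $\exp$ and $\ln$. Every computable number has it, and so do some uncomputable ones, such as $\sum 2^{-i-1}$ taken over the indices $i\geq 0$ of halting machines.

We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [16]. It states that from a program enumerating a set $Z\subseteq\mathbb N^2$ one can compute an integer polynomial $P$ such that $(z_1,z_2)\in Z$ if and only if $P(z_1,\dots,z_r)=0$ for some $z_3,\dots,z_r\in\mathbb N$.

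## 3 Repeated leakage games

### 3.1 Definition of repeated games

**Definition 1 (Repeated game).** The secret $x$ is fixed. In each round $t=1,\dots,n$, the players simultaneously choose $d_t$ and $a_t$, and an output $y_t$ is drawn from $C_{d_ta_t}(x,\cdot)$. Both players may randomize. The attacker sees his own past actions and the past outputs. The defender sees the past actions of both players. The utility is $\mathbb U$ of the channel from $x$ to $(a_t,y_t)_{t\le n}$.

We write $\overline v_n$ for the upper value of this game (infimum over the defender of the supremum over the attacker), and $\underline v_n$ for the lower value.

As in [1], the defender does not consult the secret. Accordingly, he does not read the outputs, which carry information about it. His memory and randomness are unrestricted.

The *uniform attacker* chooses his actions uniformly and independently. For $\delta\in\mathbb D\mathcal D$, the law of $(a,y)$ in one round against this attacker is
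$$L_x\delta\,(a,y)=\frac1{|\mathcal A|}\sum_d\delta(d)\,C_{da}(x,y).$$
The *polytope of the game* is $R=\{(L_x\delta)_{x\in\mathcal X}:\delta\in\mathbb D\mathcal D\}$. A point $q\in R$ has one component $q_x$ for each secret.

**Definition 2 (Persistent strategy).** Let $\mu$ be a probability measure on $R$. The *persistent strategy* $\mu$ draws $q$ from $\mu$ once, selects measurably a $\delta$ with $(L_x\delta)_x=q$, and samples every $d_t$ independently from $\delta$. We write $\mu_x$ for the law of $q_x$, and put $\mathbb U(\mu)=\mathbb U[(\mu_x)_x]$.

### 3.2 Existence of Nash equilibrium for repeated games

**Theorem 3 (Long-run value).** *In every QIF-game and DP-game, the minimum*
$$v_\infty=\min_\mu\mathbb U(\mu)$$
*over probability measures on $R$ is attained. Moreover:*

1. *A persistent strategy $\mu$ has utility at most $\mathbb U(\mu)$ against every attacker at every horizon. Against the uniform attacker, its utility tends to $\mathbb U(\mu)$.*
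2. *For any sequence of defender strategies, one for each horizon, the lower limit of the utilities against the uniform attacker is at least $v_\infty$.*

Thus $\underline v_n\le\overline v_n\le v_\infty$, and both sequences tend to $v_\infty$, which we call the *long-run value*. A minimizing $\mu$ and the uniform attacker form a Nash equilibrium of the infinite game whose utility is the limit of the $n$-round utilities.

The next observation lets us specify games by their polytopes.

**Proposition 4 (Every polytope gives a game).** *From a nonempty rational polytope $R\subseteq(\mathbb R^m)^{\mathcal X}$ one can compute a rational game, with a passive attacker and strictly positive matrices, whose long-run value is $\min_\mu\mathbb U(\mu)$ over measures on $R$.*

## 4 Repeated QIF-games

### 4.1 Computing equilibria with two secrets

Let $\mathcal X=\{0,1\}$. A *chain of length $m$* is a sequence $r_0,\dots,r_m$ with $(r_{j-1},r_j)\in R$ for $1\le j\le m$. For $w\in\mathbb D\{0,\dots,m-1\}$, let $N_w$ be the channel $x\mapsto x+Z$, where $Z$ has law $w$.

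**Theorem 5 (Two secrets).** *If $R$ contains a point $(r,r)$, then $v_\infty=\mathbb V[\pi]$. Otherwise there is a longest chain $r_0,\dots,r_m$, and for every prior and vulnerability,*
$$v_\infty=\min_{w\in\mathbb D\{0,\dots,m-1\}}\mathbb V[\pi,N_w].$$
*For a minimizing $w$, it is optimal to draw $(r_j,r_{j+1})$ with probability $w(j)$. For Bayes vulnerability and the uniform prior, $v_\infty=\frac12+\frac1{2m}$.*

So a single integer describes the long-run behavior of a two-secret game, and it can be found by testing linear programs for feasibility. The game in the introduction has $m=8$, so the value $9/16$ is optimal.

### 4.2 Undecidability with three secrets

With three secrets, chains can branch, and the branches can simulate a computation. Given a set $W$ and two maps $G_1,G_2$, call $u$ *immortal* if $u$ and all its images under compositions of $G_1$ and $G_2$ lie in $W$. We use the convention $\sup\emptyset=0$.

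**Lemma 6 (Immortal points).** *Given a program enumerating a set $E$ of nonnegative rationals, and rationals $0\le s^-<s^+$, one can compute a nonempty rational polytope $W$, a coordinate $s$ with $s(W)\subseteq[s^-,s^+]$, and two rational affine maps $G_1,G_2$ preserving $s$, such that for every real $\sigma\in[s^-,s^+]$:*

1. *There is an immortal $u$ with $s(u)=\sigma$ if and only if $\sigma\ge\sup E$.*
2. *In that case, for every $\theta\in[0,1]$, these points carry a probability measure $\zeta$ with $\zeta=\theta\,G_1\zeta+(1-\theta)\,G_2\zeta$, where $G_i\zeta$ is the image measure.*

**Theorem 7 (Three secrets).** *For rational games with three secrets and a passive attacker, both of the following are undecidable:*

1. *whether the long-run Bayes leakage under the prior $(\frac12,\frac14,\frac14)$ is zero;*
2. *whether the long-run Shannon leakage under the uniform prior is at most $\frac13$ bit.*

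## 5 Repeated DP-games

### 5.1 A dichotomy for privacy loss

For the loss to stay bounded, any output frequency that is plausible under one secret must be plausible under the adjacent ones. This suggests the following condition, which involves no probabilities on $R$.

**Definition 8 (Balanced set).** A nonempty compact set $K\subseteq R$ is *balanced* if $\{q_x:q\in K\}=\{q_{x'}:q\in K\}$ whenever $x\sim x'$.

If $\mathbb U(\mu)<\infty$, then adjacent marginals have the same support, so the support of $\mu$ is balanced.

**Theorem 9 (Dichotomy).** *Consider a DP-game with $k$ secrets and any adjacency relation.*

1. *If $R$ has a balanced subset, then $v_\infty\le2\ln(k-1)$.*
2. *Otherwise, there is $\gamma>0$ such that $\underline v_n\ge\gamma n$ for all large $n$.*

In the first case, a single strategy is $2\ln(k-1)$-differentially private against all attackers at all horizons, whatever the channels and the numbers of actions and outputs. In the second case, the loss is $\Theta(n)$, since repeating a fixed action loses at most a constant per round. Growth of order $\log n$ or $\sqrt n$ never occurs.

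**Example 10 (The bound is attained).** Let the defender choose two distinct secrets $i$ and $c$. The system replaces the secret by $c$ if it equals $i$, leaves it unchanged otherwise, and then applies a fixed invertible positive noise matrix. For $k\ge3$, no mixed strategy makes all rows equal, so independent repetitions of a mixed strategy have linear loss in local DP.

Now draw $(i,c)$ uniformly once. Before the noise, the secret is unchanged with probability $(k-1)/k$, and takes each other value with probability $1/(k(k-1))$. This gives the level $2\ln(k-1)$. Step 6 of the proof of Theorem 12 shows that it is optimal.

**Example 11 (The COMPAS game).** Repeat the DP case study of [1] with fresh randomized responses in each round. Under every defender action, a query on gender returns "Female" with strictly higher probability for the secret BC than for the secret DRRD. The maxima of these two probabilities over any nonempty compact $K\subseteq R$ therefore differ. No set is balanced, and the loss is linear however the defender correlates his choices.

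### 5.2 The range of long-run values

With two adjacent secrets, Theorem 9 gives $v_\infty\in\{0,\infty\}$. Taking the mean of $\mu$ shows that $v_\infty=0$ exactly when $R$ contains a point $(r,r)$. Our main theorem covers every $k$.

**Theorem 12 (Range of long-run values).** *For every $k\ge2$, the set of long-run values of rational DP-games with $k$ secrets is exactly*
$$\{\infty\}\ \cup\ \{\varepsilon\in[0,\,2\ln(k-1)]:\varepsilon\text{ is lower semicomputable}\}.$$
*Each of these values is attained in local DP, with a passive attacker and strictly positive matrices.*

**Corollary 13 (The dichotomy is undecidable).** *Fix $k\ge3$ and $\varepsilon>0$. No algorithm distinguishes the rational $k$-secret DP-games with $v_\infty\le\varepsilon$ from those with $\underline v_n=\Omega(n)$.*

Memoization schemes store one of finitely many values. In general, persistent strategies of this kind cannot even approach the optimum.

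**Corollary 14 (Finite support is not enough).** *There are a rational three-secret DP-game with $v_\infty<\infty$ and a number $\eta>0$ such that $\mathbb U(\mu)\ge v_\infty+\eta$ for every finitely supported $\mu$.*

## 6 Conclusion and future work

Repeated leakage games have equilibria of a simple form, and their privacy loss is either linear or bounded by a constant that depends only on the number of secrets. From three secrets on, however, the algorithms for one-round DP-games have no counterpart for the long run.

Two questions remain open. For QIF-games we have shown that exact thresholds are undecidable, but not whether the value can be approximated within a given additive error. We have also not treated a defender who reads the outputs and thereby learns about the secret during play.

## A Proofs

### Proof for Theorem 3

The minimum is attained by (P2) and weak compactness. Against a persistent strategy, the attacker's view can be simulated from $q_x$ alone: answer each action $a$ with a sample from $|\mathcal A|\,q_x(a,\cdot)$. So (P1) bounds the utility by $\mathbb U(\mu)$.

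Now let an arbitrary defender face the uniform attacker for $n$ rounds. Let $\hat\delta$ be the empirical distribution of $d_1,\dots,d_n$, and put $Q^n=(L_x\hat\delta)_x\in R$. Neither player reads the outputs, so the law of $Q^n$ does not depend on the secret.

Let $\hat q$ be the empirical distribution of the pairs $(a_t,y_t)$. Under secret $x$, the variables
$$\mathbf 1[(a_t,y_t)=(a,y)]-C_{d_ta}(x,y)/|\mathcal A|$$
are martingale differences bounded by $1$. By the Azuma–Hoeffding inequality,
$$\Pr\nolimits_x\big(\|\hat q-Q^n_x\|_\infty>\eta\big)\le\beta_n(\eta):=2|\mathcal A||\mathcal Y|\,e^{-n\eta^2/2}.\tag{1}$$

Given a sequence of strategies, pass to a subsequence along which the utilities tend to their lower limit and the law of $Q^n$ converges weakly to some $\mu$. By (1), the law of $\hat q$ under $x$ converges to $\mu_x$. Since $\hat q$ is a function of the attacker's view, (P1) and (P2) show that the lower limit is at least $\mathbb U(\mu)\ge v_\infty$. This proves part 2.

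For the persistent strategy $\mu$, the law of $Q^n$ converges to $\mu$ by the law of large numbers. The same argument then completes part 1. ∎

### Proof for Proposition 4

Choose an injective rational affine map $\iota:\mathbb R^m\to\mathbb R^{m+1}$ that sends every component of every point of $R$ to a strictly positive probability vector. Let $\mathcal D$ be the set of vertices of $R$, and let $C_d(x,\cdot)=\iota(d_x)$. The polytope of this game is the componentwise image of $R$ under $\iota$. Relabeling outputs injectively does not change $\mathbb U$, so Theorem 3 gives the claim. ∎

### Proof for Theorem 5

A point $(r,r)$ gives a strategy with no leakage. If there is no such point, the compact convex set $\{q_1-q_0:q\in R\}$ misses $0$. Then some linear function increases by at least $1$ at every step of a chain, so there is a maximal length $m$. Drawing $(r_j,r_{j+1})$ with probability $w(j)$ gives a relabeling of $N_w$, which proves the upper bound.

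For the lower bound, fix $\mu$. Let $\mathrm{ht}(r)\in\{0,\dots,m\}$ be the maximal length of a chain ending at $r$. This function is Borel, since $\{\mathrm{ht}\ge j\}$ is compact for $j\ge1$. On $R$ we have $\mathrm{ht}(q_1)\ge\mathrm{ht}(q_0)+1$. Hence the laws $P_x$ of $\mathrm{ht}(q_x)$ satisfy
$$P_0[m,\infty)=0,\qquad P_1[j+1,\infty)\ge P_0[j,\infty).$$

Let $\beta(\alpha)$ be the largest probability under $P_1$ of a randomized test whose probability under $P_0$ is at most $\alpha$. This *power function* is concave and nondecreasing, and $\beta(\alpha)\ge\alpha$. Put $\alpha_0=0$ and $\alpha_{j+1}=\beta(\alpha_j)$. By induction, $\alpha_j\ge P_0[m-j,\infty)$, so $\alpha_m=1$. Define a law $w$ on $\{0,\dots,m-1\}$ by $\Pr(Z\ge m-j)=\alpha_j$.

In $N_w$, the event that the output is at least $m-j$ has probabilities $\alpha_j$ and $\beta(\alpha_j)$ under the two secrets. The polygon through the points $(\alpha_j,\beta(\alpha_j))$ is concave and lies below $\beta$. Its slopes are the likelihood ratios of the outputs, so by the Neyman–Pearson lemma it is the power function of $N_w$.

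Blackwell's theorem [6] says that a finite two-secret channel is a post-processing of another if and only if its power function is pointwise no larger. So $N_w$ is a post-processing of $(P_0,P_1)$, and (P1) gives $\mathbb U(\mu)\ge\mathbb V[\pi,N_w]$.

Finally, under the uniform prior the Bayes vulnerability of $N_w$ is $\frac12+\frac14\sum_{j\in\mathbb Z}|w(j)-w(j-1)|$. The sum is at least $2\max_jw(j)\ge2/m$, with equality for uniform $w$. ∎

### Proof for Lemma 6

Apply the DPRM theorem to $\{(z_1,z_2):z_1/(z_2+1)\in E\}$, and put
$$F_s(z)=(z_2+1)s-z_1+z_1P(z)^2.$$
Let $s\ge0$ and $z\in\mathbb N^r$. If $P(z)\ne0$ then $F_s(z)\ge0$. If $P(z)=0$ then $F_s(z)\ge0$ means $s\ge z_1/(z_2+1)$. So $F_s\ge0$ on $\mathbb N^r$ if and only if $s\ge\sup E$.

Consider the polynomials of total degree at most $2\deg P+1$, with the maximum norm on coefficients. Define
$$(Sf)(z)=c\,f(z_1+1,z_2,\dots,z_r),\qquad(Tf)(z)=f(z_2,\dots,z_r,z_1),$$
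where the rational $c>0$ is small enough that $\|S\|\le1$. Let $B$ be a rational bound on $\|F_s\|$ for $s\in[s^-,s^+]$. Put
$$W=\{(s,f,g):s^-\le s\le s^+,\ \|f\|\le B,\ \|g\|\le B,\ f(0)\ge0\},$$
$$G_1(s,f,g)=(s,Sf,Tf),\qquad G_2(s,f,g)=(s,g,F_s).$$

Applying $G_2$ twice sends $(\sigma,f,g)$ to $(\sigma,F_\sigma,F_\sigma)$. Applying $G_1$ replaces $f$ by $Sf$, and applying $G_1$ and then $G_2$ replaces $f$ by $Tf$. Increments and rotations lead from $0$ to every $z\in\mathbb N^r$. So for each $z$, the orbit contains a point at which $f(0)$ is a positive multiple of $F_\sigma(z)$. Immortality therefore implies $\sigma\ge\sup E$.

Conversely, $S$ and $T$ preserve the norm bound and nonnegativity on $\mathbb N^r$. So $(\sigma,F_\sigma,F_\sigma)$ is immortal when $\sigma\ge\sup E$.

The immortal points with $s(u)=\sigma$ form a compact set that both maps preserve. Start with any probability measure on it and iterate $\zeta\mapsto\theta G_1\zeta+(1-\theta)G_2\zeta$. Every weak limit point of the Cesàro averages is a fixed point. ∎

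### Proof for Theorem 7

Given a Turing machine, let $E=\{2\}$ if it halts and $E=\emptyset$ otherwise. Apply Lemma 6 with $[s^-,s^+]=[0,1]$. An immortal point exists exactly when the machine does not halt. In that case, let $\zeta$ be the measure given by the lemma for $\theta=\frac12$. By Proposition 4, it suffices to construct polytopes.

(1) Let $R=\{(u,G_1u,G_2u):u\in W\}$. The posterior Bayes vulnerability of $\mu$ is the total mass of the least measure dominating $\frac12\mu_0$, $\frac14\mu_1$ and $\frac14\mu_2$. It equals $\frac12$ if and only if $G_i\mu_0\le2\mu_0$ for $i=1,2$.

These inequalities imply that both maps preserve the support of $\mu_0$, so its points are immortal. Conversely, $\mu_0=\zeta$ satisfies them.

(2) Let $\mathcal X=\mathbb Z_3$. Encode a pair $(c,u)$, with *color* $c\in\mathcal X$, as a vector with three slots: slot $c$ holds $(1,u)$ and the others hold $0$. Let $R$ be the convex hull of the triples
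$$q_i=(c,u),\qquad q_c=(c,G_{i-c}u),\qquad q_x=(x,u'),$$
where $\{i,c,x\}=\mathcal X$ and $u,u'\in W$.

Suppose an immortal point exists. Choose $(i,c)$ uniformly, and draw $u$ and $u'$ from $\zeta$. Under each secret, the color equals the secret with probability $\frac23$ and each other value with probability $\frac16$. Given the secret and the color, the second entry has law $\zeta$. So the leakage is $\log_23-H(\frac23,\frac16,\frac16)=\frac13$.

Conversely, suppose $\mu$ leaks at most $\frac13$. Let $X$ be the secret, and sample a color $C$ according to the slot masses of $q_X$. In every generating triple, exactly two components have their own index as color. So $\Pr(C=X)=\frac23$, and Fano's inequality gives
$$\tfrac13\le I(X;C)\le I(X;q_X)\le\tfrac13.$$
Equality in Fano's inequality makes the posterior given $C$ a permutation of $(\frac23,\frac16,\frac16)$. Equality in the middle makes the posterior given $q_X$ equal to it almost surely. So all the $\mu_x$ have the same support $\Omega$, which is the projection of $\operatorname{supp}\mu$ on each component.

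Take $y\in\Omega$ with the largest mass of color $0$. For $i\in\{1,2\}$, take $q\in\operatorname{supp}\mu$ with $q_i=y$, and decompose $q$ into generating triples. A triple whose $i$-th color differs from $i$ has color $0$ in component $0$. Since $q_0\in\Omega$, maximality excludes from $y$ the color outside $\{0,i\}$.

Using both values of $i$, we get $y=(0,u)$ with $u\in W$, and $(0,G_iu)\in\Omega$ for $i=1,2$. These two points are again maximizers, so $u$ is immortal by induction. ∎

### Proof for Theorem 9

(1) Let $K$ be balanced, and let $[x]$ be the connected component of $x$ in the adjacency graph. We build a tree whose nodes are labeled by points of $K$. The root has an arbitrary label. Every other node is *created through* some secret.

Consider a node labeled $q$, and a secret $x$ through which it was not created. For each $x'\in[x]\setminus\{x\}$, create through $x'$ a child whose label $q'\in K$ satisfies $q'_{x'}=q_x$. Such a label exists because $K$ is balanced. The pair (node, $x$) and the pairs (child, $x'$) form a *group*, whose *point* is $q_x$.

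Every pair (node, secret) lies in exactly one group. A group has one pair for each secret in its component, and the depths of its nodes differ by at most one.

Every node other than the root has at most $(k-1)^2$ children. So for $\lambda>(k-1)^2$, the weights $\lambda^{-\text{depth}}$ are summable. Normalize them, and let $\mu$ be the law of the label of a random node.

If $x\sim x'$, then $\mu_x$ and $\mu_{x'}$ are sums over the same groups of atoms at the points of those groups. Corresponding weights differ by a factor of at most $\lambda$. So $v_\infty\le\ln\lambda$, and we let $\lambda$ decrease to $(k-1)^2$.

(2) Suppose $\liminf\underline v_n/n=0$. Then, along some sequence of horizons, there are defender strategies with levels $\varepsilon_n=o(n)$ against the uniform attacker. We construct a balanced set, using the notation of the proof of Theorem 3.

Call a Borel set $N\subseteq R$ *negligible* if $\Pr(Q^n\in N)\le e^{-cn}$ for some $c>0$ and all large $n$ in the sequence. Let $K$ be the closed set of points that have no negligible neighborhood. By a finite covering, every compact set disjoint from $K$ is negligible. In particular, $K\ne\emptyset$.

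Let $q\in K$, $x\sim x'$ and $\eta>0$. By (1) and differential privacy,
$$\begin{aligned}\Pr(\|Q^n_x-q_x\|_\infty\le\eta)&\le\Pr\nolimits_x(\|\hat q-q_x\|_\infty\le2\eta)+\beta_n(\eta)\\&\le e^{\varepsilon_n}\Pr\nolimits_{x'}(\|\hat q-q_x\|_\infty\le2\eta)+\beta_n(\eta)\\&\le e^{\varepsilon_n}\Pr(\|Q^n_{x'}-q_x\|_\infty\le3\eta)+(1+e^{\varepsilon_n})\beta_n(\eta).\end{aligned}$$
The last term is exponentially small, and the left side is not. So the compact set $\{q'\in R:\|q'_{x'}-q_x\|_\infty\le3\eta\}$ is not negligible, and it meets $K$. Letting $\eta\to0$ gives $q'\in K$ with $q'_{x'}=q_x$. Hence $K$ is balanced. ∎

### Proof for Theorem 12

**Necessity.** A finite $v_\infty$ is at most $2\ln(k-1)$ by Theorem 9. Given $n$ and a rational $r\ge1$, a linear program decides whether some distribution on $\mathcal D^n$, sampled in advance, has level at most $\ln r$ against the uniform attacker. By Theorem 3, this program is infeasible for some $n$ exactly when $\ln r<v_\infty$. So a finite $v_\infty$ is lower semicomputable.

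**Sufficiency.** A single positive channel has long-run value $0$ if its rows are equal, and $\infty$ otherwise. It remains to treat $k\ge3$. Let $\mathcal X=\mathbb Z_k$ and $\ell=k-1$, and let $\lambda\in(1,\ell^2]$ be lower semicomputable. By Proposition 4, it suffices to construct a rational polytope whose value in local DP is $\ln\lambda$.

Until Step 6 we assume that $\ln\lambda/\ln\ell$ is irrational. We build a finite graph whose growth rate is tuned to $\lambda$ by a coin of bias $\sigma$. The defender chooses the bias, but Lemma 6 will force every strategy of finite level to choose at least $\sigma$.

**Step 1: the graph.** Choose an integer $p\ge2$ with $\lambda^p>\ell$, and put
$$\Lambda=\frac{\lambda^2(1-\ell\lambda^{-p})}{\ell(\ell-1)}.$$
Since $\ln\lambda/(2\ln\ell)$ is an irrational number in $(0,1)$, the numbers $\ell^{2b}\lambda^{-n}$ with $n\ge1$ and $0\le b\le n$ are dense in $(0,\infty)$. Choose two of them, $g_\tau=\ell^{2b_\tau}\lambda^{-n_\tau}$ for $\tau\in\{0,1\}$, such that
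$$g_0<\Lambda<g_1,\qquad\kappa:=g_1-g_0<\Lambda/\ell.$$
Define $\sigma\in(0,1)$ by $\Lambda=(1-\sigma)g_0+\sigma g_1$.

With these integers fixed, $\sigma$ is a rational function of $\lambda$ over $\mathbb Q$. Differentiating gives $\kappa\sigma'=\Lambda'-(1-\sigma)g_0'-\sigma g_1'>0$. So this function is increasing near $\lambda$, and $\sigma=\sup E$ for an r.e. set $E$ of nonnegative rationals.

The vertices of the graph are called *stages*. There is a *root* stage and a *coin* stage. Every other stage $j$ is a *merge* or a *split* stage, and has a successor $j^+$. They are arranged as follows.

- The *ring* consists of the root $r_0$ and the merge stages $r_1,\dots,r_{p-1}$, with $r_i^+=r_{i+1\bmod p}$.
- The coin stage is denoted by $*$.
- For $\tau\in\{0,1\}$, *track* $\tau$ is a path of $n_\tau$ stages, of which $b_\tau$ are split stages and the rest are merge stages. It starts at a stage $j_\tau$, and the successor of its last stage is the root.

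Define a matrix $M$ indexed by stages. Let $M(j,j^+)=1$ for merge stages and $M(j,j^+)=\ell^2$ for split stages, and let
$$M(r_0,r_1)=\ell,\quad M(r_0,*)=\ell(\ell-1),\quad M(*,j_0)=1-\sigma,\quad M(*,j_1)=\sigma.$$
All other entries are zero.

Put $h_{r_0}=1$ and $h_*=\Lambda/\lambda$, and put $h_j=M(j,j^+)h_{j^+}/\lambda$ at merge and split stages. Then $h_{r_1}=\lambda^{1-p}$ and $h_{j_\tau}=g_\tau$, so the definitions of $\Lambda$ and $\sigma$ give $Mh=\lambda h$. As $M$ is irreducible and $h>0$, the Perron–Frobenius theorem gives $w>0$ with $wM=\lambda w$.

Let $\rho>0$ be the minimum of $\Lambda/\ell-\kappa$ and all the numbers $\lambda h_j/\ell$. Choose rationals $0\le s^-<\sigma<s^+$ with
$$\kappa\,(s^+-s^-)\le\rho\,(1-1/\lambda)/k.\tag{2}$$
Let $W,G_1,G_2$ be given by Lemma 6 for $E,s^-,s^+$.

**Step 2: the polytope.** A *token* has a *type* $(j,c)$, where $j$ is a stage and $c\in\mathcal X$ is a *color*. Every token carries a number $s\in[s^-,s^+]$. A ring token also carries a vector $u$ in the ambient space of $W$, and a coin token also carries a number $t\in[0,1]$.

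A *block* places one token at each position $x\in\mathcal X$. A token is *heavy* if its color equals its position, and *light* otherwise. The blocks have the following forms.

| Stage | Index | Light tokens | Heavy tokens |
|---|---|---|---|
| merge $j$ | $c$ | $(j,c)$ at every $i\ne c$ | $(j^+,c)$ at $c$ |
| split $j$ | $(i,c)$ with $i\ne c$ | $(j,c)$ at $i$ | $(j^+,x)$ at every $x\ne i$ |
| root | $(i,c)$ with $i\ne c$ | $(r_0,c)$ at $i$ | $(r_1,c)$ at $c$, and $(*,x)$ at every $x\notin\{i,c\}$ |
| coin | $c$ | $(*,2i-c)$ at every $i\ne c$ | $(j_\tau,c)$ at $c$, for some $\tau\in\{0,1\}$ |

A light token has the stage of its block, and its type and position determine the index of the block. The carried values are subject to four conditions.

- (a) All tokens in a block carry the same $s$, and every vector $u$ in the block has $s(u)=s$.
- (b) In a merge block of the ring, all tokens carry the same $u\in W$. In a block of the last stage of a track, the heavy tokens carry arbitrary points of $W$.
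- (c) In the root block $(i,c)$, the light token carries some $u\in W$. The token at $c$ carries $G_1u$ if $i=c+1$, and $G_2u$ otherwise.
- (d) In the coin block $c$, the numbers at positions $c\pm1$ satisfy $t_{c-1}-t_{c+1}+\tau=s$.

Encode a token as a vector with one slot for each type. Its own slot holds the *mass* $1$ followed by its carried values, and the other slots hold $0$. Let $R$ be the convex hull of all blocks. The blocks form a finite union of rational polytopes, so $R$ is a rational polytope.

For $q\in R$, the sum of the $s$-entries of $q_x$ does not depend on $x$. We call it $s(q)$.

**Step 3: a strategy with level $\ln\lambda$.** Give each index of stage $j$ the weight $w_j$, scale $w$ so that these weights sum to $1$, and draw a stage and an index accordingly. Set $s=\sigma$.

Draw every freely chosen $u$ from the measure $\zeta$ of Lemma 6 with $\theta=1/\ell$. In a coin block, draw $t_{c+1}$ uniformly, and set $\tau=\lfloor t_{c+1}+\sigma\rfloor$ and $t_{c-1}=t_{c+1}+\sigma-\tau$. Then $t_{c-1}$ is uniform and $\Pr(\tau=1)=\sigma$. Draw all other numbers $t$ uniformly. Let $\mu$ be the law of the resulting block.

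The type $(j,c)$ appears at each position $x\ne c$ with probability $w_j$. Counting indices in the table shows that it appears at position $c$ with probability $(wM)_j=\lambda w_j$.

Given the type and the position, $t$ is uniform and $u$ has law $\zeta$. For the heavy token $(r_1,c)$ this follows from the invariance of $\zeta$, because $i=c+1$ for exactly one of the $\ell$ possible values of $i$. Hence $\mu_x\le\lambda\mu_{x'}$ for all $x,x'$.

**Step 4: every point $q$ of a balanced set has $s(q)\ge\sup E$.** Restrict the balanced set to the points with a given value $s^\circ$ of $s(q)$. The result $K$, if nonempty, is still balanced. Let $\Omega$ be its common projection.

A *move* from $y\in\Omega$ through a position $i\ne0$ chooses $q\in K$ with $q_i=y$, writes $q$ as a convex combination of blocks with positive weights, and goes to $q_0\in\Omega$.

Call the ring types of color $0$ *home* types. A block with a home type at $i\ne0$ also has one at $0$. Let $\Omega^*$ be the set of points of $\Omega$ with the largest total home mass. Every move from $\Omega^*$ through $i$ stays in $\Omega^*$, and uses no block with a non-home type at $i$ and a home type at $0$.

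Call a non-home type *absent* if it has mass zero throughout $\Omega^*$. We obtain the following rule.

> A non-home type is absent if, for some $i\ne0$, every block with that type at $i$ has a home or absent type at $0$.

Four applications of the rule show that all non-home types are absent.

1. *Track types $(j,0)$.* Take $i=1$. Position $0$ holds $(j^+,0)$, so we can argue backward along each track from the home type $(r_0,0)$.

2. *The type $(*,0)$.* For $i\ne0$, a block with $(*,2i)$ at $i$ is a coin block of index $0$, and holds some $(j_\tau,0)$ at $0$. So $(*,2i)$ is absent, and in particular $(*,-2)$ is absent. A block with $(*,0)$ at position $1$ is a coin block of index $2\ne0$, and holds $(*,-2)$ at $0$. So $(*,0)$ is absent. All types of color $0$ are now home or absent.

3. *Types $(j,c)$ with $c\ne0$, where $j$ is the root or a split stage.* Take $i\notin\{0,c\}$, which is possible since $k\ge3$. Position $0$ then holds a token of color $0$.

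4. *The remaining types $(j,c)$ with $c\ne0$.* Take $i=c$, and use induction on the distance from the root to $j$. The block belongs to the unique predecessor $j^-$ of $j$. If $j^-$ is the root or a split stage, position $0$ holds a token of color $0$ or a type covered by case 3. This settles all coin types. If $j^-=*$, position $0$ holds a coin type. If $j^-$ is a merge stage, position $0$ holds $(j^-,c)$, which is absent by induction.

So every $y\in\Omega^*$ consists of home types only. Consider a ring stage with positive mass in $y$, and let $u$ be the mean vector in its slot, that is, the vector entry divided by the mass. In any move, the corresponding tokens are light, so $u\in W$ by convexity.

The move transfers this mass to the next ring stage, where no other mass arrives. It leaves the mean vector unchanged, except at the root. There a move through $i=1$ applies $G_1$, and a move through $i=2$ applies $G_2$. Following the mass around the ring, we can apply any sequence of the two maps, so $u$ is immortal.

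By Lemma 6, $s(u)\ge\sup E$. By (a), $s^\circ$ is an average of these numbers $s(u)$. Hence $s^\circ\ge\sup E$.

**Step 5: no strategy has a smaller level.** Define linear functions $\varphi_x$ by their values on a token of type $(j,c)$:
$$\varphi_c=h_j,\qquad\varphi_i=-\lambda h_j/\ell\quad(i\ne c).$$
On a coin token, we additionally add $\kappa t$ to $\varphi_{c+1}$ and subtract $\kappa t$ from $\varphi_{c-1}$. Every token of color $c$ then satisfies
$$\sum_{i\ne c}\varphi_i=-\lambda\varphi_c,\qquad\varphi_i\le-\rho\quad(i\ne c).\tag{3}$$

Put $\Phi(q)=\sum_x\varphi_x(q_x)$. The equation $Mh=\lambda h$ says that $\Phi=0$ on merge, split and root blocks. In the coin block $c$, position $c-1$ has color $c-2$ and position $c+1$ has color $c+2$. So, by (d),
$$\Phi=g_\tau-\Lambda+\kappa(t_{c-1}-t_{c+1})=\kappa(s-\sigma).$$

For a convex combination $y$ of tokens, let $\mathrm{imp}(y)$ be one minus the largest total mass of a color in $y$. Put $J(q)=\sum_x\mathrm{imp}(q_x)$. Suppose that some $\mu$ has level $\ln\lambda'$ with $\lambda'<\lambda$. We bound $\int\Phi\,d\mu$ from both sides.

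*Lower bound.* Let $q\in\operatorname{supp}\mu$. This support is balanced, so $s(q)\ge\sigma$ by Step 4. Write $q$ as a convex combination of blocks. Let $\theta$ be the total weight of the coin blocks. Let $s_1$ and $s_0$ be the mean values of $s$ over the coin blocks and over the other blocks, with an empty mean taken to be $\sigma$. Then
$$\Phi(q)=\kappa\theta(s_1-\sigma)\ge\kappa\theta(s_1-s(q))=\kappa\theta(1-\theta)(s_1-s_0).$$

Choose a color of largest mass at each position. By the union bound, the blocks with exactly this color pattern have total weight at least $1-J(q)$.

The pattern of a block determines whether it is a coin block. Indeed, merge patterns are constant, and split and root patterns have $\ell\ge2$ heavy positions. Coin patterns have one heavy position, and they are not constant because $2\ne0$ in $\mathbb Z_k$. Hence $\min(\theta,1-\theta)\le J(q)$, and (2) gives
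$$\int\Phi\,d\mu\ge-\frac{\rho(1-1/\lambda)}k\int J\,d\mu.\tag{4}$$

*Upper bound.* Let $\nu$ be the least measure dominating all the $\mu_x$, and let $f_x=d\mu_x/d\nu$. At $\nu$-almost every $y$, we have $\max_xf_x(y)=1$ and $\min_xf_x(y)\ge1/\lambda'$. Fix such a $y$, abbreviate $f_x=f_x(y)$, and choose $x^*$ with $f_{x^*}=1$. By (3), on a token of color $c$,
$$\sum_xf_x\varphi_x=\sum_{i\ne c}(f_i-f_c/\lambda)\,\varphi_i.$$

Each factor in parentheses is at least $\eta:=1/\lambda'-1/\lambda>0$. If $c\ne x^*$, the factor with $i=x^*$ is at least $1-1/\lambda$, and there is at least one other factor. The colors other than $x^*$ have total mass at least $\mathrm{imp}(y)$. So, by (3) and linearity,
$$\sum_xf_x(y)\varphi_x(y)\le-\rho\eta-\rho(1-1/\lambda)\,\mathrm{imp}(y).$$
Integrating against $\nu\ge\frac1k\sum_x\mu_x$ gives
$$\int\Phi\,d\mu\le-\rho\eta-\frac{\rho(1-1/\lambda)}k\int J\,d\mu.$$
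This contradicts (4). Together with Step 3, it proves $v_\infty=\ln\lambda$.

**Step 6: the case where $\ln\lambda/\ln\ell$ is rational.** Write $\lambda^n=\ell^{2b}$ with $1\le b\le n$. Use a single cycle of $b$ split stages and $n-b$ merge stages, with no root, no coin and no carried values. The matrix $M$ has Perron root $\lambda$, with positive right and left eigenvectors $h$ and $w$.

The count in Step 3 gives a strategy with level $\ln\lambda$. In Step 5, take $\rho=\min_j\lambda h_j/\ell$. Now $\Phi$ vanishes on $R$, while the upper bound gives $\int\Phi\,d\mu<0$ for any $\mu$ of smaller level. So again $v_\infty=\ln\lambda$. The case $n=b=1$ is Example 10. ∎

### Proof for Corollary 13

Choose an integer $N\ge2$ such that $\lambda=1+1/N$ satisfies $\ln\lambda\le\varepsilon$. No positive power of $\lambda$ is an integer, so $\ln\lambda/\ln\ell$ is irrational. Fix the graph, the set $E$ and the bounds $s^\pm$ of Step 1 above.

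Given a Turing machine, add $s^++1$ to $E$ if it halts. The resulting game can be computed from the machine, by Lemma 6 and Proposition 4.

If the machine does not halt, then $v_\infty=\ln\lambda\le\varepsilon$. If it halts, then $\sup E>s^+$. Step 4, which holds for any $E$, then shows that there is no balanced set. By Theorem 9, $\underline v_n=\Omega(n)$. ∎

### Proof for Corollary 14

By Theorem 12, there is a rational three-secret game whose long-run value is finite and uncomputable. For an integer $N$ and a rational $r\ge1$, the existence of a measure on $R$ with at most $N$ atoms and level at most $\ln r$ is a first-order statement about the real field. By Tarski's theorem, such statements are decidable.

So the rationals $r$ for which some finitely supported measure has level at most $\ln r$ form an r.e. set. If its infimum were $e^{v_\infty}$, this number would be semicomputable from both sides, and hence computable. The infimum is therefore strictly larger, possibly infinite. ∎
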